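# A SHORT CONVERGENCE PROOF FOR THE HSS-LIKE ITERATIVE METHOD FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Liu, Chen and Song on the HSS-like iterative method for saddle point problems whose (1,1) block has a positive definite Hermitian part and whose constraint block has full row rank. The theorem asserts convergence under a condition on the normalized eigenvectors of the iteration matrix. After one change of variable, this condition becomes the positivity of a single coefficient, and the conclusion follows by taking a real part. The proof needs no root criterion, no convergence theorem for the HSS method and no distinction of cases. Under the same condition, it also bounds the eigenvalues of the preconditioned matrix.

*Mathematics subject classification:* 65F10, 65F50.

*Key words:* Saddle point problem, Non-Hermitian positive definite matrix, HSS-like splitting, Cayley transform, Convergence.

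## 1. Introduction

This paper concerns the saddle point linear system

$$\mathcal{A}\mathbf{x}=\begin{bmatrix}A&B^*\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}=\mathbf{b},\tag{1.1}$$

in which $A\in\mathbb{C}^{n\times n}$ has a positive definite Hermitian part and $B\in\mathbb{C}^{m\times n}$, $m\le n$, has full row rank. Applications and solution methods are surveyed in [3]. Among the iterative methods are the Uzawa-type schemes [2, 4, 5] and the local splitting methods [7].

In [1], Bai, Golub and Ng introduced the Hermitian and skew-Hermitian splitting (HSS) method and proved its convergence for positive definite systems. Liu, Chen and Song [8] combined one HSS step for $x$ with an Uzawa step for $y$, and gave a sufficient condition for the resulting HSS-like method to converge [8, Theorem 2.1]. Yang and Wu [11] studied this combination under the name Uzawa-HSS, and Dou, Yang and Wu [5] considered a variant based on a shift-splitting of $A$.

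The proof in [8] is the simplest earlier proof of that theorem known to us. After two lemmas on the eigenpairs of the iteration matrix, it distinguishes three cases. Eigenvectors whose first block lies in the null space of $B$ are handled by the convergence theorem of [1]. The other eigenvectors lead to a complex quadratic equation, which is solved directly if its leading coefficient vanishes. Otherwise a root criterion of Schur–Cohn type is quoted (see [2]), and two inequalities between moduli of complex fractions have to be expanded and simplified.

In this paper, we prove the same theorem by a single calculation, without quoting either external result. The reduction to a scalar quadratic equation is taken from [8], and the other ingredients are classical. The Cayley transform of an eigenvalue is a familiar tool for shift-splitting methods; see, e.g., [9]. Our last step is the idea behind the continued fraction test of Wall [10] and Frank [6], which takes one line in degree two. Our contribution is the observation that a Cayley transform followed by an imaginary shift makes the constant term of the quadratic real, and that the condition of [8] says exactly that this term is positive.

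Section 2 contains the method and the complete proof. Section 3 draws a consequence for the preconditioned matrix, and Section 4 gives an example in which the condition is sharp.

## 2. Convergence of the HSS-like Iteration Method

Throughout, $A$ and $B$ are as in (1.1), $Q\in\mathbb{C}^{m\times m}$ is Hermitian positive definite, and $\alpha>0$. Put $H=(A+A^*)/2$, $S=(A-A^*)/2$ and

$$M_\alpha=\frac{1}{2\alpha}(\alpha I+H)(\alpha I+S),\qquad N_\alpha=\frac{1}{2\alpha}(\alpha I-H)(\alpha I-S).$$

Then

$$M_\alpha-N_\alpha=A,\qquad M_\alpha+N_\alpha=\alpha I+\frac1\alpha HS.$$

The HSS-like method of [8] comes from the splitting $\mathcal{A}=\mathcal{M}_\alpha-\mathcal{N}_\alpha$, where

$$\mathcal{M}_\alpha=\begin{bmatrix}M_\alpha&0\\-B&Q\end{bmatrix},\qquad \mathcal{N}_\alpha=\begin{bmatrix}N_\alpha&-B^*\\0&Q\end{bmatrix}.$$

It reads

$$\mathcal{M}_\alpha\mathbf{x}_{k+1}=\mathcal{N}_\alpha\mathbf{x}_k+\mathbf{b}.\tag{2.1}$$

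We first recall why the system and the iteration are well defined.

**Lemma 2.1.** *The matrices $\mathcal{A}$ and $\mathcal{M}_\alpha$ are nonsingular.*

*Proof.* If $Ax+B^*y=0$ and $Bx=0$, then $x^*Ax=0$, so $x=0$. Hence $B^*y=0$ and $y=0$. The matrix $\mathcal{M}_\alpha$ is nonsingular because $\alpha I+H$, $\alpha I+S$ and $Q$ have positive definite Hermitian parts. □

Thus (2.1) converges to the solution of (1.1) for every initial guess exactly when all eigenvalues of $\mathcal{T}_\alpha=\mathcal{M}_\alpha^{-1}\mathcal{N}_\alpha$ have modulus less than one. The following is [8, Theorem 2.1]. The normalization $u^*u=1$, which is made there in the proof, is included here in the statement.

**Theorem 2.1.** *Suppose that $H$ and $Q$ are Hermitian positive definite, $B$ has full row rank and $\alpha>0$. Let $\lambda$ be an eigenvalue of $\mathcal{T}_\alpha$ with eigenvector $\xi=(u^*,v^*)^*$. Then $u\ne0$. Scale $\xi$ so that $u^*u=1$, and define real numbers $a,b,c,d,e$ by*

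$$u^*Au=a+bi,\qquad u^*HSu=c+di,\qquad u^*B^*Q^{-1}Bu=e.$$

*If*

$$a\alpha^2+ac+bd>0\quad\text{and}\quad 0\le e<\frac{2a\alpha(a\alpha^2+ac+bd)}{a^2\alpha^2+d^2},\tag{2.2}$$

*then $|\lambda|<1$. Consequently, the iteration (2.1) converges if every eigenvalue of $\mathcal{T}_\alpha$ has an eigenvector, so normalized, that satisfies (2.2).*

*Proof.* From $\mathcal{N}_\alpha\xi=\lambda\mathcal{M}_\alpha\xi$ we get $\mathcal{A}\xi=(1-\lambda)\mathcal{M}_\alpha\xi$, so $\lambda\neq1$ by Lemma 2.1. Put $z=(1+\lambda)/(1-\lambda)$. Then $(\mathcal{M}_\alpha+\mathcal{N}_\alpha)\xi=z\mathcal{A}\xi$, that is,

$$\begin{cases}\left(\alpha I+\frac1\alpha HS\right)u=zAu+(1+z)B^*v,\\[2pt] 2Qv=(1-z)Bu.\end{cases}\tag{2.3}$$

By the second equation, $u=0$ would force $\xi=0$. So $u\ne0$, and we take $u^*u=1$. Eliminating $v$ and multiplying the first equation by $u^*$ gives

$$\alpha+\frac{c+di}{\alpha}=(a+bi)z+\frac e2(1-z^2).\tag{2.4}$$

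Since $a=u^*Hu>0$, we may set $t=d/(a\alpha)$ and write $z=w+it$. The terms $di/\alpha$ and $ati$ on the two sides of (2.4) cancel, and there remains

$$\delta+\frac e2w^2=\big(a+(b-et)i\big)w,\tag{2.5}$$

where

$$\delta=\alpha+\frac c\alpha+bt-\frac e2(1+t^2)=\frac{a\alpha^2+ac+bd}{a\alpha}-e\,\frac{a^2\alpha^2+d^2}{2a^2\alpha^2}.\tag{2.6}$$

The upper bound on $e$ in (2.2) says precisely that $\delta>0$. In particular, $w\ne0$ by (2.5). Dividing (2.5) by $w$ and taking real parts, we obtain

$$\left(\frac{\delta}{|w|^2}+\frac e2\right)\operatorname{Re}w=a>0.\tag{2.7}$$

Therefore

$$0<\operatorname{Re}w=\operatorname{Re}z=\frac{1-|\lambda|^2}{|1-\lambda|^2},$$

and $|\lambda|<1$. □

**Remark 2.1.** The proof never divides by $\lambda$, $e$ or $u^*M_\alpha u$. This is why the cases $\lambda=0$, $Bu=0$ and $u^*M_\alpha u=0$ need no separate treatment. The first inequality in (2.2) is not used, since it follows from the other two.

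**Remark 2.2.** The form of the splitting enters the calculation only through the left side of (2.4). Replace $M_\alpha,N_\alpha$ by any $M,N$ with $A=M-N$ and $M$ nonsingular, and write $u^*(M+N)u=p+qi$ with $p,q$ real. The same lines, with $t=q/a$ and $\delta=p+bt-e(1+t^2)/2$, give $|\lambda|<1$ whenever

$$e(a^2+q^2)<2a(ap+bq).$$

## 3. Eigenvalues of the Preconditioned Matrix

In [8], $\mathcal{M}_\alpha$ also serves as a preconditioner for Krylov subspace methods. Since $\mathcal{M}_\alpha^{-1}\mathcal{A}=I-\mathcal{T}_\alpha$, condition (2.2) places the eigenvalue $\mu=1-\lambda$ of the preconditioned matrix in the disk $|\mu-1|<1$, as noted there. The identity (2.7) gives a disk of smaller radius, which depends on the eigenvector.

**Corollary 3.1.** *Let $\lambda$ and $\xi$ satisfy the assumptions of Theorem 2.1, including (2.2). With $t=d/(a\alpha)$ and $\delta$ as in (2.6), put*

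$$\gamma=a+(b-et)i,\qquad \sigma=\frac{2a\delta}{2|\gamma|^2+3e\delta}>0.$$

*Then $\mu=1-\lambda$ satisfies*

$$\left|\mu-\frac1{1+\sigma}\right|\le\frac1{1+\sigma}.\tag{3.1}$$

*Proof.* By (2.5),

$$|\gamma|^2=\left|\frac\delta w+\frac{ew}2\right|^2\ge\left(\frac{\delta}{|w|}-\frac{e|w|}2\right)^2\ge\frac{\delta^2}{|w|^2}-e\delta.$$

Hence $\delta/|w|^2\le|\gamma|^2/\delta+e$, and (2.7) yields $\operatorname{Re}z\ge\sigma$. Since $2/\mu=1+z$, we get $2\operatorname{Re}\mu\ge(1+\sigma)|\mu|^2$, which is (3.1). □

## 4. An Example

Take $n=m=1$, $A=1+i$, $B=1$, $\alpha=1$ and $Q=1/\tau$ with $\tau>0$. Then $M_\alpha=1+i$, $N_\alpha=0$ and

$$\mathcal{T}_\alpha=\begin{bmatrix}0&-\dfrac1{1+i}\\[8pt]0&1-\dfrac{\tau}{1+i}\end{bmatrix}.$$

The square of the spectral radius is $1-\tau+\tau^2/2$, so the iteration converges for every initial guess if and only if $\tau<2$. For $|u|=1$ we have $a=b=d=1$, $c=0$ and $e=\tau$, and (2.2) also reads $\tau<2$. Thus the factor 2 in (2.2) cannot be increased, and equality cannot be allowed in the upper bound on $e$.

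The example also shows why the normalization belongs in the statement. For $\tau=2$, eigenvectors scaled to $|u|^2=1/2$ give $a=b=d=1/2$, $c=0$ and $e=1$. These numbers satisfy (2.2), although $\mathcal{T}_\alpha$ has the eigenvalue $i$.
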